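# On Polynomial-Time Solution of Invex Programs with an Unknown Analytic Kernel of Bounded Order

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Let the coordinates of $E^n$ be divided into blocks $J_1,\dots,J_N$, put $\beta_p(x)=\sum_{j\in J_p}x_j^2-1$, and let $C$ be the set on which every $\beta_p\le 0$. Thus $C$ is a product of Euclidean balls, the cube and the ball being the extreme cases. For real functions $f_0,\dots,f_m$ on $C$ we study the program

$$\min_{x\in C} f_0(x) \tag{1.1}$$

$$\text{subject to } f_i(x)\le 0,\qquad i=1,\dots,m. \tag{1.2}$$

Hanson [1] showed that the Kuhn–Tucker conditions remain sufficient when convexity is replaced by the inequality

$$f_i(x)-f_i(u)\ \ge\ \eta(x,u)'\,g_i(u),\qquad i=0,\dots,m, \tag{1.3}$$

where $g_i=\nabla f_i$ and one vector function $\eta$ serves for all $i$. Such programs are now called *invex*, and $\eta$ is called the *kernel*. He pointed out that his theorem uses only the existence of $\eta$, and he expected (1.3) to take the place of convexity in most of mathematical programming.

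Convexity also allows the optimum to be found in polynomial time. It will be shown that this property extends to a wide class of invex programs, and that here too $\eta$ need not be known. The main hypothesis is that, for a minimizer $x_0$, the field $u\mapsto\eta(x_0,u)$ points into $C$ and has power series in which no monomial involves more than a fixed number $k$ of the variables. The running time is polynomial in $n$, in $m$, in the number of digits required, and in bounds on the size and the reciprocal radius of the series.

We now make this precise. Write $|\cdot|$ for the maximum norm and $|\cdot|_1$ for its dual. Throughout, $k$, $L$, $B$, $1/\rho$ and $1/\varepsilon$ are positive integers. Except in Section 5 we assume that, for all $i$ and all $x,u\in C$,

$$\begin{gathered}|f_i(u)|\le L,\qquad |g_i(u)|_1\le L,\qquad |f_i(x)-f_i(u)|\le L|x-u|,\\ f_i(x)\ge f_i(u)+g_i(u)'(x-u)-L|x-u|^2 .\end{gathered}\tag{1.4}$$

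This holds for some $L$ whenever the gradients are Lipschitz. It also admits nonsmooth functions, with $g_i$ a subgradient. Only $\log L$ will enter the running time.

A *field with centre* $w$ is a series

$$a(u)=\sum_\alpha c_\alpha\Big(\frac{u-w}{\rho}\Big)^{\alpha},\qquad c_\alpha\in E^n,\qquad \|a\|=\max_j\sum_\alpha|c_{\alpha j}|<\infty .$$

It has *order* $k$ if it contains only multi-indices $\alpha$ with at most $k$ nonzero entries. The degree is not restricted. Clearly $|a(u)|\le\|a\|$ when $|u-w|\le\rho$, even for complex $u$. Since $l\,2^{1-l}\le1$ for integers $l\ge0$,

$$|a(u)-a(v)|\le \|a\|\,|u-v|/\rho\qquad\text{if } |u-w|,\ |v-w|\le\rho/2. \tag{1.5}$$

We say that $x\in C$ *has a $(k,B,\rho)$-kernel* if for each $w\in C$ there is a field $a$ of order $k$, with centre $w$ and $\|a\|\le B$, such that for all $u\in C$ with $|u-w|\le\rho$,

$$f_i(x)-f_i(u)\ge a(u)'g_i(u),\qquad i=0,\dots,m, \tag{1.6}$$

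$$a(u)'\nabla\beta_p(u)\le0\qquad\text{whenever }\beta_p(u)=0. \tag{1.7}$$

Usually $a$ is the Taylor series of $\eta(x,\cdot)$ at $w$. Kernels that are polynomials of degree at most $k$ in $u$ have order $k$. So do analytic kernels acting separately on blocks of at most $k$ variables, such as the one in Hanson's example.

The program is given by an oracle. For rational $u\in C$ and $\omega>0$ it returns rational approximations, of polynomial length, to $f_i(u)$ and $g_i(u)$, with error at most $\omega$ in $|\cdot|_1$. Time counts both oracle calls and bit operations. An *$\varepsilon$-solution* is a point of $C$ at which $f_0$ exceeds the optimal value by at most $\varepsilon$ and $f_1,\dots,f_m\le\varepsilon$.

With no restriction on $\eta$, a single differentiable function is invex as soon as its stationary points are global minima [2]. The methods of Barik, Sra and Honorio [3] require $\eta$ to be known. Those of Fatkhullin, He and Hu [4] allow an unknown convexifying change of variables. In both cases the bounds are polynomial in $1/\varepsilon$, rather than in $\log(1/\varepsilon)$, unless a form of strong convexity is added.

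Polynomial time is classical for convex programs [5]. Lee and Valiant [6] obtained it for star-convex functions, which correspond to $\eta(x_0,u)=x_0-u$, under much weaker regularity than (1.4). For geodesically convex functions on Hadamard manifolds, Rusciano [7] bounded the number of oracle calls but not the computation. Criscitiello, Martínez-Rubio and Boumal [8] asked for a polynomial method and gave one for constant curvature. The preprint [9] treats locally symmetric manifolds, and the interior-point methods of [10] require a suitable barrier. Theorem 3.1 below covers powers of any fixed analytic Hadamard manifold, on a ball of fixed radius in each factor, with no assumption of symmetry.

Our method rests on the fact that (1.6) is linear in the unknown field. We apply the ellipsoid method to the coefficients of $a$, instead of to the variable $x$. The use of the ellipsoid method on a space of maps goes back to Papadimitriou and Roughgarden [11], and is developed for affine maps and variational inequalities in [12]. There each cut comes from a fixed point of the trial map, which for nonlinear maps is hard to compute.

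We avoid fixed points by following a short trajectory of the trial field. Either the trajectory makes definite progress, or bisection along it finds a point at which the trial field fails. Analyticity makes the space of fields small, and it also lets us compute the trajectory to exponential accuracy. Orbits replace fixed points in [13], at a cost polynomial in $1/\varepsilon$. Cutting planes are combined with bisection along straight segments in [14].

## 2. SOLUTION IN POLYNOMIAL TIME

THEOREM 2.1. *For each fixed $k$ there is a deterministic algorithm with the following property. Suppose that (1.4) holds and that (1.1)–(1.2) has a minimizer with a $(k,B,\rho)$-kernel. Given the oracle, the blocks, and the numbers $m,L,B,\rho,\varepsilon$, the algorithm finds an $\varepsilon$-solution in time polynomial in*

$$n,\quad m,\quad B/\rho,\quad \log(2L/\varepsilon).$$

*It is given no other information about the kernel.*

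The proof uses three lemmas. The first is the central-cut ellipsoid method [5, Theorem 3.2.1], in the form that we need.

LEMMA 2.2. *Let $d$, $R$ and $1/r$ be positive integers. Suppose that a procedure, given a rational trial point in $E^d$, either halts the computation or returns a rational linear inequality which that point violates. The trial points can be chosen deterministically so that, after a number of trials polynomial in $d$ and $\log(2R/r)$, either the procedure has halted, or no cube of side $2r$ in $[-R,R]^d$ satisfies all the returned inequalities. The lengths of the trial points are polynomial in $d$ and $\log(2R/r)$. The work is polynomial in these quantities and in the lengths of the inequalities.*

From now on put $T=\rho/(16B)$.

LEMMA 2.3. *Let $b$ be a polynomial field with centre $w$, rational coefficients, and $\|b\|\le 2B$. Let $0<\omega<1$. There is a polynomial curve $\gamma$ with $\gamma(0)=w$ such that, on $[0,T]$,*

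$$|\gamma-w|\le\rho/4,\qquad |\dot\gamma|\le3B,\qquad |\ddot\gamma|\le12B^2/\rho,\qquad |\dot\gamma-b(\gamma)|\le\omega. \tag{2.1}$$

*The coefficients of $\gamma-w$ are rational and do not depend on $w$. They can be computed in time polynomial in the length and degree of $b$ and in $\log(2B/(\rho\omega))$.*

*Proof.* We have $|b|\le2B$ on the complex polydisc of radius $\rho$ about $w$. By Cauchy's existence theorem, the solution of $\dot y=b(y)$, $y(0)=w$, is holomorphic and stays in this polydisc for $|t|<\rho/(2B)=8T$. Hence

$$y(t)=w+\sum_{l\ge1}y_lt^l,\qquad |y_l|\le\rho(8T)^{-l}.$$

Let $\gamma$ be the Taylor polynomial of $y$ of degree $P$. The first three bounds follow from

$$\sum_{l\ge1}8^{-l}=\tfrac17,\qquad \sum_{l\ge1} l\,8^{1-l}<\tfrac32,\qquad \sum_{l\ge2} l(l-1)8^{2-l}<3.$$

By (1.5),

$$|\dot\gamma-b(\gamma)|\le|\dot\gamma-\dot y|+|b(y)-b(\gamma)|\le 2B\sum_{l>P}\big(l\,8^{1-l}+8^{-l}\big)\le3B\,4^{-P}.$$

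So $P=O(\log(2B/\omega))$ suffices.

The $y_l$ are found successively by comparing coefficients, using products of truncated series in the single variable $t$. Let $Q$ be a common denominator of the coefficients of $b$. By induction, the coefficient of $t^l$ in any monomial $(y-w)^\alpha$ is an integer divided by $l!\,Q^l$. By Cauchy's estimate it has modulus at most $(8T)^{-l}$. Thus all the numbers that occur have polynomial length. ∎

We next combine the objective, the constraints and the boundary of $C$ into one function. Fix a rational level $\tau\in[-3L,L]$ and put

$$\kappa=\frac{\varepsilon}{16L},\qquad \delta=\frac{\kappa\rho}{4nB},\qquad \Lambda=\frac{16nL}{\delta}.$$

Define

$$h_0=f_0-\tau,\qquad h_i=f_i\quad(1\le i\le m),\qquad h_{m+p}=8L(1+\beta_p/\delta)\quad(1\le p\le N).$$

Let $g_{m+p}=\nabla h_{m+p}$ and $F=\max_i h_i$. Then $F(0)\le4L$, and for every $i$ and all $u,v\in C$,

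$$|g_i(u)|_1\le\Lambda,\qquad h_i(v)\ge h_i(u)+g_i(u)'(v-u)-\Lambda|v-u|^2. \tag{2.2}$$

Moreover,

$$v\in C,\quad F(v)\le6L,\quad |u-v|\le1/\Lambda\quad\Longrightarrow\quad u\in C, \tag{2.3}$$

because then $\beta_p(u)\le\beta_p(v)+3n|u-v|\le-\delta/4+3\delta/16<0$.

An *obstruction at level $\tau$* consists of a centre $w\in C$ and a finite list of inequalities of the forms

$$a(u)'g_i(u)\le-h_i(u)\qquad(0\le i\le m), \tag{2.4}$$

$$a(u)'\nabla\beta_p(u)\le0\qquad(\beta_p(u)=0), \tag{2.5}$$

at points $u\in C$ with $|u-w|\le\rho/2$, such that no field of order $k$ with centre $w$ and $\|a\|\le B$ satisfies them all.

LEMMA 2.4. *Fix $k$ and assume (1.4). Let $w\in C$ and $\Delta$ be rational, with $F(w)\le\Delta$ and $\varepsilon\le\Delta\le4L$. In time polynomial in $n$, $m$, $\log(2BL/(\rho\varepsilon))$ and the lengths of $w,\Delta,\tau$, one can find either an obstruction at level $\tau$, or a rational $w^+\in C$ with*

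$$F(w^+)\le(1-T/8)\Delta. \tag{2.6}$$

*The length of $w^+-w$ is polynomial in $n$ and $\log(2BL/(\rho\varepsilon))$ alone.*

*Proof.* Let $\sigma$ be the largest of the numbers $T,T/2,T/4,\dots$ that does not exceed $\varepsilon\rho/(240\Lambda B^2)$. Put

$$\omega=\frac{\varepsilon\sigma}{80\Lambda B},\qquad r=\frac{\varepsilon}{16\Lambda},$$

and let $D$ be the least positive integer with $2B\,4^{-D}\le r$. The fields of order $k$ and degree at most $D$, with centre $w$, have

$$d\le n(nD+1)^k$$

coefficients. We apply Lemma 2.2 to these coefficients, with $R=2B$ and with $r/d$ in place of $r$. All oracle calls are made with accuracy $\omega$.

*The procedure.* Let $b$ be a trial field. If $\|b\|>2B$, return a violated inequality of the form $\sum_\alpha\pm c_{\alpha j}\le2B$. Otherwise compute the curve $\gamma$ of Lemma 2.3. Call $t\in[0,T]$ *low* if $\gamma(t)\in C$ and the computed value of $F(\gamma(t))$ is at most $\Delta(1-t/4)+\omega$. Call it *high* otherwise. The time $0$ is low.

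If $T$ is low, halt with $w^+=\gamma(T)$. This point satisfies (2.6), since $2\omega\le\varepsilon T/8$. The assertion about its length follows from Lemmas 2.2 and 2.3.

If $T$ is high, bisection gives a low time $s$ and a high time $t=s+\sigma$. Put $v=\gamma(s)$ and $u=\gamma(t)$. Then

$$F(v)\le\Delta(1-s/4)+2\omega\le6L,\qquad |u-v|\le3B\sigma\le1/\Lambda,$$

so $u\in C$ by (2.3). Choose $i$ for which the computed value of $h_i(u)$ is largest. Since $t$ is high,

$$h_i(u)>\Delta(1-t/4)\ge3\Delta/4,\qquad h_i(u)-h_i(v)\ge-\Delta\sigma/4-2\omega. \tag{2.7}$$

Let $\bar g$ be the computed value of $g_i(u)$. Return the following linear inequality for an unknown field $\xi$:

$$\bar g'\,\xi(u)\le-\Delta/2. \tag{2.8}$$

*The trial field violates (2.8).* By (2.1),

$$|u-v-\sigma b(u)|\le\sigma\omega+6B^2\sigma^2/\rho.$$

Therefore

$$\begin{aligned}
\bar g'b(u)&\ge \frac{g_i(u)'(u-v)}{\sigma}-\Lambda\omega-\frac{6\Lambda B^2\sigma}{\rho}-2B\omega\\
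&\ge \frac{h_i(u)-h_i(v)}{\sigma}-\frac{15\Lambda B^2\sigma}{\rho}-(\Lambda+2B)\omega&&\text{by (2.2),}\\
&\ge-\frac\Delta4-\frac{15\Lambda B^2\sigma}{\rho}-\frac{5\Lambda B\omega}{\sigma}&&\text{by (2.7),}\\
&\ge-\frac\Delta4-\frac\varepsilon8\ >\ -\frac\Delta2 .
\end{aligned}$$

*If the procedure never halts, there is an obstruction.* For each returned inequality (2.8) we record one inequality. If $i\le m$, record (2.4) at $u$.

If $i=m+p$, then $h_i(u)>0$ gives $-\delta<\beta_p(u)\le0$. Let $\bar u$ be obtained from $u$ by rescaling its $p$th block to Euclidean length one, and record (2.5) at $\bar u$. This point is specified by the rational pair $(u,p)$. We have $\bar u\in C$ and $|\bar u-u|\le\delta\le\rho/4$, so $|\bar u-w|\le\rho/2$.

Suppose that a field $a$ of order $k$, with centre $w$ and $\|a\|\le B$, satisfies all the recorded inequalities. The field $\tilde a(u)=a(u)-\kappa u$ has order $k$ and norm at most $B+2\kappa$. We claim that, for each pair $(u,i)$ used in (2.8),

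$$\tilde a(u)'g_i(u)\le-h_i(u)+\varepsilon/16. \tag{2.9}$$

For $i\le m$ this follows from (2.4), since $\kappa L=\varepsilon/16$. For $i=m+p$, the vector $\nabla\beta_p(u)$ is a positive multiple of $\nabla\beta_p(\bar u)$, and $|\nabla\beta_p(u)|_1\le2n$. Thus (2.5) and (1.5) give

$$\tilde a(u)'\nabla\beta_p(u)\le \frac{2nB\delta}{\rho}-2\kappa(1-\delta)\le-\kappa\le-\delta.$$

Hence $\tilde a(u)'g_i(u)\le-8L\le-h_i(u)$, which proves the claim.

Let $a^*$ be $\tilde a$ truncated at degree $D$. Let $\xi$ be any field in our $d$-dimensional space whose coefficients differ from those of $a^*$ by at most $r/d$. Then $\|\xi\|\le B+2\kappa+r\le2B$, so $\xi$ satisfies the returned norm inequalities. For $|u-w|\le\rho/4$ we have

$$|\xi(u)-\tilde a(u)|\le r+2B\,4^{-D}\le2r.$$

By (2.9) and (2.7),

$$\bar g'\xi(u)\le-h_i(u)+\frac{\varepsilon}{16}+2\Lambda r+2B\omega\le-\frac{3\Delta}4+\frac\varepsilon4\le-\frac\Delta2 .$$

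Thus a cube of side $2r/d$ in $[-2B,2B]^d$ satisfies all the returned inequalities, contrary to Lemma 2.2. So the recorded list is an obstruction.

Each trial requires one use of Lemma 2.3 and $O(\log(1/\sigma))$ evaluations of $F$ at points of polynomial length. This gives the time bound. ∎

*Proof of Theorem 2.1.* For a given level $\tau$, start with $w=0$ and $\Delta=4L$. While $\Delta>\varepsilon$, apply Lemma 2.4 and replace $(w,\Delta)$ by $(w^+,(1-T/8)\Delta)$. There are $O((B/\rho)\log(2L/\varepsilon))$ steps. Each $w$ is a sum of polynomially many increments of polynomial length, so the whole run takes polynomial time. It either *fails*, producing an obstruction, or *succeeds*, producing $x\in C$ with

$$f_0(x)\le\tau+\varepsilon,\qquad f_i(x)\le\varepsilon\quad(1\le i\le m).$$

Let $x_0$ be a minimizer with a $(k,B,\rho)$-kernel. If $\tau\ge f_0(x_0)$, then (1.6) and (1.7) imply every inequality (2.4) and (2.5). So there is no obstruction, and the run succeeds. In particular it succeeds for $\tau=L$. It fails for $\tau=-3L$, since $f_0\ge-L$.

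Bisection now gives a level $\tau_-$ at which the run fails and a level $\tau_+\le\tau_-+\varepsilon$ at which it succeeds. The point found at $\tau_+$ satisfies

$$f_0(x)\le\tau_-+2\varepsilon<f_0(x_0)+2\varepsilon .$$

Carrying out the whole computation with $\varepsilon/2$ in place of $\varepsilon$ proves the theorem. ∎

As an example, let $C$ be the cube, write $u=(y,z)$, and take

$$f_i(y,z)=\phi_i\big(y,\ z-Q(y)\big),\qquad i=0,\dots,m.$$

Here the $\phi_i$ are Lipschitz convex functions and $Q$ is a homogeneous quadratic map. The sublevel sets may be curved valleys of exponentially small width. Suppose that the scaling is such that the absolute coefficients of each component of $Q$ sum to at most $1/8$, and that a minimizer $x_0=(y_0,z_0)$ has $|z_0|\le1/2$. The subgradient inequality for $\phi_i$ gives (1.3) with

$$\eta(x_0,u)=\begin{pmatrix}y_0-y\\ z_0-z-Q(y_0-y)\end{pmatrix}.$$

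Since $|Q(y_0-y)|\le1/2$, this field satisfies (1.7), and it is a $(2,4,1)$-kernel. Every such program is therefore solved in time polynomial in $n$, $m$ and $\log(2L/\varepsilon)$. The algorithm is told neither $Q$ nor which variables belong to $y$.

## 3. EXISTENCE AND SIZE OF THE KERNEL

There is a simple sufficient condition for the hypothesis of Theorem 2.1. Suppose that $\eta(x_0,\cdot)$ satisfies (1.6) and (1.7) on $C$. Suppose also that each of its components is a sum of at most $S$ functions, each depending on at most $k$ variables, and each holomorphic and bounded by an integer $B_0$ within distance $2\rho$ of $C$. By Cauchy's estimates the coefficients of each summand are at most $B_02^{-|\alpha|_1}$. Hence

$$x_0\text{ has a }(k,\ 2^kSB_0,\ \rho)\text{-kernel.} \tag{3.1}$$

For instance, suppose that a program on the cube becomes convex in unknown variables $y_j=\psi_j(x_j)$, where each $\psi_j$ is analytic with positive derivative $\dot\psi_j$. Then

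$$\eta_j(x,u)=\frac{\psi_j(x_j)-\psi_j(u_j)}{\dot\psi_j(u_j)}$$

is a kernel of order one, whose constants are determined by the $\psi_j$ individually. Hanson's example, taken on $[0,3/2]^2$ and rescaled, is the case $\psi_j=\sin$. In the next application no convexifying change of variables is assumed.

THEOREM 3.1. *Fix a real-analytic Hadamard manifold $X$ and a closed geodesic ball $K\subset X$. Identify $K$ with the Euclidean unit ball by rescaled normal coordinates, and let $C=K^N$. Let $f_0,\dots,f_m$ be geodesically convex on $X^N$, with values and subgradients bounded by $L_0\ge1$ on $C$. Let the oracle return subgradients as covectors in these coordinates. If (1.1)–(1.2) is feasible, an $\varepsilon$-solution can be found deterministically in time polynomial in $N$, $m$ and $\log(2L_0/\varepsilon)$. The polynomial depends on $X$ and $K$.*

*Proof.* A minimizer exists by compactness. The Riemannian subgradient inequality is (1.3), with the $p$th block of $\eta(x,u)$ equal to $\exp_{u_p}^{-1}(x_p)$ written in coordinates. On an analytic Hadamard manifold this is an analytic function of the pair $(x_p,u_p)$. Since $K\times K$ is compact, it has a bounded holomorphic extension to a complex neighbourhood. Condition (1.7) holds because $K$ is geodesically convex. Hence (3.1) applies, with $k=\dim X$, $S=1$, and constants independent of $N$.

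The map $x_p\mapsto\exp_{u_p}^{-1}(x_p)$ vanishes at $u_p$ and has the identity as its derivative there. So, for a constant $c$ depending only on $X$ and $K$,

$$|\eta(x,u)|\le c|x-u|,\qquad |\eta(x,u)-(x-u)|\le c|x-u|^2,\qquad |g_i(u)|_1\le cNL_0 .$$

Substitution in (1.3) gives (1.4) with $L=O(NL_0)$. Now apply Theorem 2.1. ∎

The algorithm does not evaluate the metric, its geodesics or its curvature. A ball in the product metric may be imposed as one of the constraints. Thus the question of [8] has a positive answer for powers of a fixed analytic Hadamard manifold and a fixed radius. Our constants depend on analytic bounds for the metric, and not only on its curvature.

One would like to replace $B$ by $\log B$ in Theorem 2.1. Already for $k=2$ this would settle a long-standing problem. A *P-matrix* is a square matrix whose principal minors are all positive. For such a matrix $M$ and any $q$, the linear complementarity problem

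$$x\ge0,\qquad Mx+q\ge0,\qquad x'(Mx+q)=0 \tag{3.2}$$

has exactly one solution [15]. I know of no polynomial-time algorithm for finding it.

THEOREM 3.2. *Suppose that Theorem 2.1 holds with time polynomial in $n$ and $\log(2BL/\varepsilon)$ in the case where $k=2$, $m=0$, $\rho=1$, $C$ is the Euclidean ball, and $f_0$ is an explicitly given polynomial. Then (3.2) can be solved in polynomial time for all integer P-matrices $M$ and integer vectors $q$.*

*Proof.* In this proof $|\cdot|$ is the Euclidean norm. Put $A=1+n+\sum|M_{ij}|+\sum|q_i|$.

If $\Theta$ is diagonal with entries in $[0,1]$, then $\det(M\Theta+I-\Theta)$ is a convex combination of principal minors of $M$, and so is at least $1$. The matrix has norm at most $A$. Hence

$$\text{the least singular value of } M\Theta+I-\Theta\text{ is at least }A^{-n}. \tag{3.3}$$

Let $G(y)=My_+-y_-$, where $y_\pm$ are the positive and negative parts of $y$. By (3.3),

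$$|G(y)-G(\tilde y)|\ge A^{-n}|y-\tilde y|.$$

The solution of (3.2) is $y^*_+$, where $G(y^*)+q=0$. By Cramer's rule the entries of $y^*$ have denominators at most $A^n$.

Let $l$ be the least odd integer with $2^l\ge12A^{3n+2}$. Put

$$\lambda=(2n)^{-l},\qquad \mu=(4n)^{-l},\qquad P=(8nl)^6,$$

$$S(t)=\int_{-1}^t(1-s^2)^P\,ds\Big/\int_{-1}^1(1-s^2)^P\,ds .$$

The denominator is at least $P^{-1/2}$. So on $[-1,1]$ both $|S(t)-1_{t>0}|$ and $\dot S(t)$ are at most $\sqrt P\,e^{-Pt^2}$. It follows that $t^lS(t)$ differs from $t_+^l$, in value and in derivative, by at most

$$(l+1)\sqrt P\,\max_t|t|^{l-1}e^{-Pt^2}\le(l+1)\sqrt P\,(l/P)^{(l-1)/2}\le\mu .$$

The polynomial $\phi(t)=t^lS(t)+2\mu t$ therefore has $\dot\phi\ge\mu$ on $[-1,1]$, and it is within $3\mu$ of $t_+^l$ in value and in derivative. Applying $\phi$ to each coordinate, define

$$\Psi(u)=M\phi(u)-\phi(-u)+\lambda q,\qquad f_0(u)=|\Psi(u)|^2 .$$

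This polynomial can be written down in polynomial time, and each of its monomials involves at most two variables. With $y_j=u_j^l$ we have, on $C$,

$$|\Psi(u)-G(y)-\lambda q|\le3A^2\mu,\qquad |D\Psi(u)u-l\,G(y)|\le3A^2\mu. \tag{3.4}$$

On the unit sphere $|G(y)|\ge A^{-n}n^{-l/2}\ge12A^2\lambda$. By (3.4), both $\Psi(u)$ and $D\Psi(u)u/l$ then lie within $|G(y)|/3$ of $G(y)$. Their inner product is therefore positive, so $u'\nabla f_0(u)>0$ on the sphere.

The Jacobian $D\Psi$ is a matrix of the kind in (3.3), multiplied on the right by a diagonal matrix with entries at least $2\mu$. Thus

$$|\nabla f_0|^2\ge(\mu A^{-n})^2f_0\quad\text{on } C .$$

A minimizer of $f_0$ on $C$ is interior, hence stationary, and so has value zero. It follows that $a=-(A^n/\mu)^2\nabla f_0$ satisfies (1.6) and (1.7). It is a $(2,B,1)$-kernel, and admissible integers $B$ and $L$ of polynomial length can be read off from the coefficients.

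Finally let $u$ be a $\mu^2$-solution. By (3.4),

$$|y/\lambda-y^*|\le 4A^{n+2}\mu/\lambda<\tfrac12A^{-2n}.$$

Continued fractions now recover $y^*$ exactly. ∎

## 4. DUALITY

Hanson [1] proved duality with a problem posed at a single stationary point of the Lagrangian. For general smooth functions, finding an approximate Kuhn–Tucker point to a prescribed number of digits is complete for the class PPAD $\cap$ PLS [16]. The algorithm above leads to a dual in which stationarity is required only on average over several points.

Choose a centre $w\in C$ and finitely many points $u_t\in C$ with $|u_t-w|\le\rho/2$. Choose multipliers $v_{ti}\ge0$ for $0\le i\le m$. For each $t$ choose a nonnegative combination $\nu_t$ of those $\nabla\beta_p(u_t)$ for which $\beta_p(u_t)=0$. Put

$$G_t=\sum_{i=0}^m v_{ti}\,g_i(u_t)+\nu_t,\qquad \mathcal R=\sum_{j=1}^n\ \sup_\alpha\Big|\sum_tG_{tj}\Big(\frac{u_t-w}{\rho}\Big)^\alpha\Big|,$$

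where $\alpha$ ranges over the multi-indices with at most $k$ nonzero entries. By the definition of $\|a\|$,

$$\inf_{\|a\|\le B}\ \sum_t a(u_t)'G_t=-B\mathcal R, \tag{4.1}$$

the infimum being over fields of order $k$ with centre $w$.

*Dual Problem.* Over all these choices,

$$\text{maximize }\ \sum_{t,i}v_{ti}f_i(u_t)-B\mathcal R \tag{4.2}$$

$$\text{subject to }\ \sum_tv_{t0}=1. \tag{4.3}$$

With one interior point and $G_1=0$, this is the dual of [1].

THEOREM 4.1. (i) *If a feasible point $x$ has a $(k,B,\rho)$-kernel, then every dual solution has value at most $f_0(x)$.*

(ii) *Assume only (1.4), with no hypothesis of invexity. The algorithm of Theorem 2.1 still stops within its time bound, and it produces a centre and a list of points with one of two outcomes. Either the points support a dual solution of value greater than $L$, or the algorithm also returns $x\in C$ with $f_1(x),\dots,f_m(x)\le\varepsilon$, and the points support a dual solution of value greater than $f_0(x)-\varepsilon$.*

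*Proof.* (i) Take the field $a$ belonging to $x$ and to the centre $w$. Then

$$\begin{aligned}
f_0(x)&\ge\sum_{t,i}v_{ti}f_i(x)&&\text{by (1.2) and (4.3),}\\
&\ge\sum_{t,i}v_{ti}f_i(u_t)+\sum_ta(u_t)'G_t&&\text{by (1.6) and (1.7),}\\
&\ge\sum_{t,i}v_{ti}f_i(u_t)-B\mathcal R&&\text{by (4.1).}
\end{aligned}$$

(ii) We first show that the points of an obstruction at level $\tau$, together with its centre, support a dual solution of value greater than $\tau$.

The fields of order $k$ with $\|a\|\le B$ form a convex set which is compact under coefficientwise convergence. Evaluation at a point within $\rho/2$ of $w$ is continuous on this set. So the vectors of left sides of the inequalities in the obstruction form a compact convex set. This set is disjoint from the translated orthant defined by the right sides. Strict separation and (4.1) give nonnegative multipliers with

$$\sum_{t,i}v_{ti}f_i(u_t)-B\mathcal R>\tau\sum_tv_{t0}.$$

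If $\sum_t v_{t0}>0$, divide by this sum. Otherwise adjoin the point $w$ with objective multiplier one, and multiply all the other multipliers by a large constant. Since $\mathcal R$ is subadditive and positively homogeneous, the dual value tends to infinity.

Lemma 2.4 does not assume that a kernel exists, so every run has the stated time bound. If the run at level $L$ fails, the algorithm stops with the first outcome. Otherwise it ends with an obstruction at a level $\tau_-$ and a point $x$ with $f_0(x)\le\tau_-+\varepsilon$ and $f_1(x),\dots,f_m(x)\le\varepsilon$. This is the second outcome. ∎

Consequently, if a feasible point with objective value at most $f_0(x)-\varepsilon$ is later exhibited, the points already listed show that it has no $(k,B,\rho)$-kernel. Hanson used Gale's theorem to test for $\eta$ at one pair of points. Here the same kind of alternative is applied to many points at once.

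## 5. FURTHER GENERALIZATION

When the kernel acts on each coordinate separately, the obstacle of Theorem 3.2 disappears, and Hanson's analogue of pseudo-convexity can also be treated.

Let $C$ be the cube. In place of (1.4), assume only that the $f_i$ are differentiable, bounded by $L$, and $L$-Lipschitz. Let the $j$th component of $\eta(x,u)$ be $\eta_j(x_j,u_j)$, and suppose that for $i=0,\dots,m$ and all $x,u\in C$,

$$f_i(x)<f_i(u)\ \Longrightarrow\ \eta(x,u)'\nabla f_i(u)<0. \tag{5.1}$$

This is condition (5.2) of [1], imposed here on the constraints as well as the objective. Suppose further that

$$\eta_j(t,t)=0,\qquad \eta_j(s_2,t)-\eta_j(s_1,t)\ge(s_2-s_1)/B\quad\text{for }s_2\ge s_1. \tag{5.2}$$

Finally, suppose that for all $s,w\in[-1,1]$ there is an expansion

$$\eta_j(s,t)=\sum_{l\ge0}c_l\Big(\frac{t-w}{\rho}\Big)^l,\qquad\sum_l|c_l|\le B, \tag{5.3}$$

valid for $t\in[-1,1]$ with $|t-w|\le\rho$.

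Since (5.1) gives no lower bound on the gradients, the oracle must now either report that $\nabla f_i(u)=0$, or return the direction $\nabla f_i(u)/|\nabla f_i(u)|_1$ to the requested accuracy.

THEOREM 5.1. *Under these assumptions, if (1.1)–(1.2) is feasible, an $\varepsilon$-solution can be found deterministically, without knowledge of $\eta$, in time polynomial in $n$, $m$, $1/\rho$ and $\log(2BL/\varepsilon)$.*

*Proof.* Let $x_0$ be a minimizer. Put

$$\theta=\frac{\varepsilon}{8L},\qquad \mu=\frac\theta B,\qquad \bar x=(1-\theta)x_0,\qquad a=\eta(\bar x,\cdot).$$

By (5.2), $a_j(-1)\ge\mu$ and $a_j(1)\le-\mu$.

The cube $\bar x+[-\theta,\theta]^n$ lies in $C$, and on it $f_i\le f_i(x_0)+\varepsilon/4$. Apply (5.1) at the point $\bar x+\theta\operatorname{sign}\nabla f_i(u)$ and use (5.2). This gives

$$f_i(u)>f_i(x_0)+\varepsilon/4\ \Longrightarrow\ \nabla f_i(u)\ne0\ \text{ and }\ a(u)'\nabla f_i(u)\le-\mu|\nabla f_i(u)|_1. \tag{5.4}$$

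Let $\chi_w$ be the piecewise linear partition of unity on the grid of mesh $\rho/2$ in $[-1,1]$. Let $D$ be the least integer with $B2^{-D}\le\mu/8$. Consider the vector functions whose $j$th component is a linear combination of

$$\chi_w(u_j)\Big(\frac{u_j-w}{\rho}\Big)^l,\qquad 0\le l\le D.$$

They have $d=n(4/\rho+1)(D+1)$ coefficients. By (5.3), one of them has coefficients bounded by $B$ and lies uniformly within $\mu/8$ of $a$. Hence there is a cube $\Omega\subset[-2B,2B]^d$, of side $\mu/(4d)$, all of whose members lie uniformly within $\mu/4$ of $a$.

Apply Lemma 2.2 with $R=2B$ and $r=\mu/(8d)$. If a trial function $b$ violates a coefficient bound, or one of the inequalities

$$b_j(-1)\ge\mu/2,\qquad b_j(1)\le-\mu/2,$$

return that inequality. All of these hold on $\Omega$. Otherwise each $b_j$ changes sign and has Lipschitz constant at most $6Bd/\rho$. Bisection in each coordinate then finds a rational $u\in C$ with $|b(u)|\le\mu/4$.

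Compute the $f_i(u)$ to within $\varepsilon/4$. If some constraint has computed value greater than $\varepsilon/2$, let $i$ be its index. Otherwise record $u$ and let $i=0$. Halt if $\nabla f_i(u)=0$. If not, let $\bar g$ approximate its direction to within $\mu/(8B)$, and return the inequality

$$\bar g'\xi(u)\le-\mu/2. \tag{5.5}$$

The trial function violates it, since $|\bar g'b(u)|\le9\mu/32$.

Suppose that no recorded point has $f_0(u)\le f_0(x_0)+\varepsilon/4$. Then the hypothesis of (5.4) holds for every chosen pair $(u,i)$. So the procedure never halts, and for every $\xi\in\Omega$,

$$\bar g'\xi(u)\le-\mu+\frac\mu4+\frac{\mu}{8B}\cdot2B=-\frac\mu2 .$$

This contradicts Lemma 2.2. Hence some recorded point has $f_0\le f_0(x_0)+\varepsilon/4$. The recorded point with the least computed objective value therefore has $f_0\le f_0(x_0)+3\varepsilon/4$, and its constraint values are at most $3\varepsilon/4$. ∎

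*Comment.* For the kernels considered here, the existence of $\eta$ suffices for computing an optimum as well as for recognizing one. The restriction to bounded order is used to keep the space of trial fields of polynomial dimension. The results do not cover an arbitrary analytic kernel in a growing number of variables, and I have not determined whether the exponent in Theorem 2.1 must grow with $k$.
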